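\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\def\R{\mathbb R}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\KK{\mathbb{K}}
\def\UU{\mathbb{U}}
\def\TT{\mathbb{T}}
\def\1{\mathbf{1}}
\def\dd{{\rm d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Poisson Source Localization on the Plane.\\
A Pathwise Proof in the Change-Point Case.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Three sensors register inhomogeneous Poisson processes whose intensities jump
when the signal of a source reaches them. Farinetto, Kutoyants and Top showed
that the Bayesian estimator of the position of the source is consistent,
converges at rate $n$ in distribution and with all moments, and is
asymptotically efficient. We give a short self-contained proof which does not
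use the Ibragimov--Khasminskii theory. The observations for all $n$ are built
from the same three standard Poisson processes. One integration by parts then
shows that the normalized likelihood ratio converges almost surely and stays
between two fixed exponential functions. The theorem follows by dominated
convergence.
\end{abstract}

\bigskip\noindent\textbf{Key words}: Inhomogeneous Poisson process, source
localization, change-point, Bayesian estimator, time change, dominated
convergence.

\section{Introduction}

A radioactive or optical source can be located from the times at which its
signal reaches several sensors. When the signal has a sharp front, each of
these times is a change-point in the intensity of a Poisson process.
Farinetto, Kutoyants and Top \cite{FKT} described the behavior of the Bayesian
estimator (BE) of the position in this model for large intensities. The
purpose of this work is to give a simpler proof of their result.

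The proof in \cite{FKT} verifies three properties of the normalized likelihood
ratio: convergence of the finite-dimensional distributions, a mean-square
bound on the increments, and decay of the Hellinger affinity. The passage from
these properties to the estimator is left to Theorem 1.10.2 of Ibragimov and
Khasminskii \cite{IH81}. As far as we know, the related results all follow
this route. We refer to Kutoyants \cite{Kut98}, Dachian and Yang \cite{DY} and
Amiri and Dachian \cite{AD21} for a scalar change-point, and to Chernoyarov,
Dachian, Farinetto and Kutoyants \cite{CDFK} for two sources. Recently Amiri
and Dachian \cite{AD26} simplified the tightness estimates needed for the
maximum likelihood estimator (MLE) of a scalar parameter, but this does not
affect the argument for the BE.

We work directly with trajectories. The only probabilistic estimate in our
proof says that a standard Poisson process satisfies
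$|N(s)-s|\le\xi+\varepsilon|s|$ for all $s$, where $\xi$ has an exponential
tail. This inequality gives an upper bound, a lower bound and the limit of the
likelihood ratio. Lebesgue's theorem in the parameter then gives the limit of
the BE, and Lebesgue's theorem on the probability space gives its moments.

The tools are classical. Building a whole sequence of models from fixed
Poisson processes by a time change is familiar from the work of Kurtz
\cite{Kurtz}. The tail bound for $\xi$ is a form of Lundberg's inequality, and
its martingale proof goes back to Gerber \cite{Gerber}. The closest use of
such a bound that we know is due to Dachian \cite{D10}. He controls the tails
of the one-dimensional \emph{limit} likelihood ratio by suprema of Poisson
processes with drift, and treats the Bayesian functional by
\cite[Theorem 1.10.2]{IH81}. Here one such supremum controls the likelihood
ratio for all $n$ and all positions of the source at once, and this makes the
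general theorem unnecessary.

\section{Statement of the problem}

The sensors are at known points $D_1,D_2,D_3\in\R^2$. The position $\vartheta$
of the source belongs to a bounded open set $\Theta\subset\R^2$. In \cite{FKT}
this set is a rectangle with small discs around the sensors removed; its shape
will play no role. The signal travels at a known speed $\nu>0$ and reaches the
sensor $j$ at time
$$
\tau_j(\vartheta)=\nu^{-1}\|D_j-\vartheta\|.
$$
As in \cite{FKT}, it arrives before the end $T$ of the observations:
$\tau_j(\vartheta)<T$ on $\Theta$. We observe independent Poisson processes
$X^n=(X_j(t),\,0\le t\le T,\,j=1,2,3)$ with intensities
$$
n f\bigl(t-\tau_j(\vartheta)\bigr),\qquad
f(t)=\lambda_0+\lambda(t)\1_{\{t>0\}},
$$
where the noise level $\lambda_0>0$ and the signal $\lambda(\cdot)>0$ are
known, and $n\to\infty$. The signal enters the model through its values on
$$
\TT=[0,T-\underline\tau\,],\qquad
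\underline\tau=\min_j\inf_{\vartheta\in\Theta}\tau_j(\vartheta).
$$
With $g=\ln(1+\lambda/\lambda_0)$, the likelihood is given by
\begin{equation}\label{lik}
\ln L(\vartheta,X^n)=\sum_{j=1}^3\left[
\int_{\tau_j(\vartheta)}^T g\bigl(t-\tau_j(\vartheta)\bigr)\,\dd X_j(t)
-n\int_{\tau_j(\vartheta)}^T\lambda\bigl(t-\tau_j(\vartheta)\bigr)\,\dd t\right],
\end{equation}
and the BE for the quadratic loss is
$$
\tilde\vartheta_n=
\frac{\int_\Theta\vartheta\,p(\vartheta)L(\vartheta,X^n)\,\dd\vartheta}
{\int_\Theta p(\vartheta)L(\vartheta,X^n)\,\dd\vartheta}.
$$
The prior $p$ is any positive continuous probability density on $\Theta$. It
may tend to zero or to infinity at the boundary. Stieltjes integrals
$\int_\tau^T$ are taken over $(\tau,T]$. Including the left endpoint would
change $L$ only on finitely many circles, and so would not change the BE.

\section{Main results}

We work under the following assumptions.

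\medskip\noindent Conditions ${\cal I}$:
\begin{description}
\item[${\cal I}_1$.] {\it No sensor belongs to $\Theta$.}
\item[${\cal I}_2$.] {\it On $\TT$ the signal $\lambda$ is positive and of
class $C^2$.}
\item[${\cal I}_3$.] {\it The points $D_1,D_2,D_3$ are not collinear.}
\end{description}

Let $N_1,N_2,N_3$ be independent two-sided standard Poisson processes. That
is, for a Poisson point process of unit rate on $\R$, the value $N_j(s)$ is
the number of points in $(0,s]$ if $s\ge0$, and minus the number of points in
$(s,0]$ if $s<0$. For $\vartheta_0\in\Theta$ and $u\in\R^2$ put
$$
\lambda_1=\lambda(0),\quad
\ell=g(0)=\ln\Bigl(1+\frac{\lambda_1}{\lambda_0}\Bigr),\quad
m_j=\frac{D_j-\vartheta_0}{\|D_j-\vartheta_0\|},\quad
s_j=-\frac{\langle m_j,u\rangle}{\nu}.
$$
Writing $s^+=\max(s,0)$, we define
\begin{equation}\label{Z}
\ln Z(u)=\sum_{j=1}^3\Bigl[\lambda_1s_j
-\ell\,N_j\bigl(\lambda_0s_j+\lambda_1s_j^+\bigr)\Bigr],\qquad
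\tilde\zeta(\vartheta_0)=
\frac{\int_{\R^2}uZ(u)\,\dd u}{\int_{\R^2}Z(u)\,\dd u}.
\end{equation}
The proof will show that these integrals converge. This is the limit field of
\cite{FKT}, whose Poisson fields are $\Pi_{j,+}(u)=-N_j(\lambda_0s_j)$ for
$s_j\le0$ and $\Pi_{j,-}(u)=N_j((\lambda_0+\lambda_1)s_j)$ for $s_j>0$.

We have corrected two misprints of the arXiv text of \cite{FKT}. The factors
$\lambda_0$ and $\lambda_0+\lambda_1$ are missing there from the displayed
means of $\Pi_{j,\pm}$, although they appear in the limit characteristic
functions. Also, $\TT$ is printed with the largest delay in place of the
smallest one, whereas the likelihood and the Taylor expansions in \cite{FKT}
use $\lambda$ on the interval given above.

The first theorem bounds the risk of every estimator from below.

\begin{theorem}\label{T1}
Under conditions ${\cal I}$, for each $\vartheta_0\in\Theta$,
$$
\lim_{\delta\to0}\ \liminf_{n\to\infty}\ \inf_{\bar\vartheta_n}\
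\sup_{\|\vartheta-\vartheta_0\|<\delta}
n^2\Ex_\vartheta\|\bar\vartheta_n-\vartheta\|^2
\ge\Ex\|\tilde\zeta(\vartheta_0)\|^2,
$$
where $\bar\vartheta_n$ ranges over all estimators.
\end{theorem}

\begin{definition}
We call $\vartheta_n^*$ asymptotically efficient if it attains this bound at
each $\vartheta_0\in\Theta$, that is,
$$
\lim_{\delta\to0}\ \lim_{n\to\infty}\ \sup_{\|\vartheta-\vartheta_0\|<\delta}
n^2\Ex_\vartheta\|\vartheta_n^*-\vartheta\|^2
=\Ex\|\tilde\zeta(\vartheta_0)\|^2 .
$$
\end{definition}

The second theorem is the main result of \cite{FKT}, with the uniformity in
the parameter made explicit.

\begin{theorem}\label{T2}
Under conditions ${\cal I}$, the BE has the following properties.
\begin{enumerate}
\item[\rm(a)] For each compact $\KK\subset\Theta$ and each $\gamma>0$,
$$
\sup_{\vartheta\in\KK}
\Pb_\vartheta\bigl(\|\tilde\vartheta_n-\vartheta\|>\gamma\bigr)
\longrightarrow0 .
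$$
\item[\rm(b)] If $\vartheta_n\to\vartheta_0$ in $\Theta$, in particular if
$\vartheta_n\equiv\vartheta_0$, then under $\Pb_{\vartheta_n}$
$$
n(\tilde\vartheta_n-\vartheta_n)\Longrightarrow\tilde\zeta(\vartheta_0).
$$
\item[\rm(c)] For each $q>0$, uniformly on compact subsets of $\Theta$,
$$
n^q\,\Ex_\vartheta\|\tilde\vartheta_n-\vartheta\|^q
\longrightarrow\Ex\|\tilde\zeta(\vartheta)\|^q,
$$
and the limit is finite and continuous in $\vartheta$.
\item[\rm(d)] The BE is asymptotically efficient.
\end{enumerate}
\end{theorem}

Theorem \ref{T2} is proved in the next section. Theorem \ref{T1} follows from
it by the usual comparison with a Bayes risk, as in \cite{FKT,IH81}. Let
$B\subset\Theta$ be the open disc of center $\vartheta_0$ and radius $\delta$,
and let $\tilde\vartheta_n^B$ be the BE for the uniform prior on $B$. It
minimizes the quadratic risk averaged over $B$, so every estimator satisfies
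$$
\sup_{\vartheta\in B}n^2\Ex_\vartheta\|\bar\vartheta_n-\vartheta\|^2\ge
\frac1{|B|}\int_Bn^2\Ex_\vartheta\|\tilde\vartheta_n^B-\vartheta\|^2\,\dd\vartheta .
$$
Apply (c) with $B$ in place of $\Theta$. By Fatou's lemma, the lower limit of
the right-hand side is at least the average of
$\Ex\|\tilde\zeta(\vartheta)\|^2$ over $B$. By continuity, this average tends
to $\Ex\|\tilde\zeta(\vartheta_0)\|^2$ as $\delta\to0$.

\section{Proofs}

Fix a sequence of true values $\vartheta_n\to\vartheta_0$ in $\Theta$, and let
$$
Z_n(u)=\frac{L(\vartheta_n+u/n,X^n)}{L(\vartheta_n,X^n)},\qquad
u\in\UU_n=n(\Theta-\vartheta_n).
$$
Each $u\in\R^2$ belongs to $\UU_n$ for large $n$. We abbreviate
$$
\tau_j=\tau_j(\vartheta_n),\qquad \sigma_j=\tau_j(\vartheta_n+u/n),\qquad
d_j=\sigma_j-\tau_j .
$$
The positive constants $c,C$ and the constants in $O(\cdot)$ are non-random.
They do not depend on $n$, $u$, $\vartheta_n$ or the number $\varepsilon$
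below.

Theorem \ref{T2} concerns only distributions, so we may choose how to realize
the observations. We use the same processes $N_j$ as in \eqref{Z}, placing
their origins at the arrival times. With $F(t)=\int_0^tf(s)\,\dd s$, set
\begin{align*}
X_j(t)&=N_j\bigl(nF(t-\tau_j)\bigr)-N_j\bigl(nF(-\tau_j)\bigr),\\
M_j(t)&=N_j\bigl(nF(t-\tau_j)\bigr)-nF(t-\tau_j).
\end{align*}
Then $X^n$ has the law $\Pb_{\vartheta_n}$, and
\begin{equation}\label{dX}
\dd X_j(t)=nf(t-\tau_j)\,\dd t+\dd M_j(t),\qquad M_j(\tau_j)=0 .
\end{equation}

\begin{lemma}\label{L1}
For $0<\varepsilon\le1$, the non-negative random variable
$$
\xi_\varepsilon=\max_j\,\sup_{s\in\R}\bigl(|N_j(s)-s|-\varepsilon|s|\bigr)
$$
satisfies $\Pb(\xi_\varepsilon>x)\le12\,e^{-\varepsilon x}$ for all $x>0$.
\end{lemma}
{\bf Proof.} For $\mu=\pm\varepsilon$ and $s\ge0$, the process
$$
Y(s)=\exp\bigl\{\mu(N_j(s)-s)-(e^\mu-1-\mu)s\bigr\}
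$$
is a positive martingale with mean one. Doob's maximal inequality gives
$\Pb(\sup Y>e^{\varepsilon x})\le e^{-\varepsilon x}$. Since
$e^\mu-1-\mu\le\varepsilon^2$, the inequality
$\pm(N_j(s)-s)-\varepsilon s>x$ implies $Y(s)>e^{\varepsilon x}$. The half-line
$s\le0$ is symmetric. It remains to sum over two signs, two half-lines and
three sensors. \hfill$\square$

\medskip
From now on we work on the event of probability one on which all the
$\xi_\varepsilon$ are finite (they are monotone in $\varepsilon$).

\begin{lemma}\label{L2}
There exist constants $0<a<b$ and a random variable $\eta\ge0$ with an
exponential tail such that, for all $n$ and all $u\in\UU_n$,
$$
e^{-\eta-b\|u\|}\le Z_n(u)\le e^{\eta-2a\|u\|}.
$$
\end{lemma}
{\bf Proof.} We first note that
\begin{equation}\label{geo}
c\|u\|\le n\sum_{j=1}^3|d_j|\le C\|u\|.
\end{equation}
The upper bound is the triangle inequality. For the lower bound, expand the
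squared distances:
$$
\bigl|\langle D_j-D_1,u\rangle\bigr|
=\frac{n\nu^2}{2}\bigl|(\sigma_j^2-\tau_j^2)-(\sigma_1^2-\tau_1^2)\bigr|
\le n\nu^2T\bigl(|d_j|+|d_1|\bigr).
$$
This suffices, because $D_2-D_1$ and $D_3-D_1$ form a basis by ${\cal I}_3$.

Next, for $\sigma\in[\underline\tau,T]$, integration by parts gives
\begin{align*}
\int_\sigma^Tg(t-\sigma)\,\dd M_j(t)&=-\ell M_j(\sigma)+G_j(\sigma),\\
G_j(\sigma)&=g(T-\sigma)M_j(T)-\int_\sigma^Tg'(t-\sigma)M_j(t)\,\dd t .
\end{align*}
Substituting \eqref{dX} in \eqref{lik}, we therefore obtain the identity
\begin{equation}\label{main}
\ln Z_n(u)=-\sum_{j=1}^3\bigl[nK_j+\ell M_j(\sigma_j)\bigr]+r_n(u),
\end{equation}
where $r_n(u)=\sum_j[G_j(\sigma_j)-G_j(\tau_j)]$ and
$$
K_j=\int_0^Tk\bigl(f(t-\tau_j),f(t-\sigma_j)\bigr)\,\dd t,\qquad
k(x,y)=x\ln\frac xy-x+y .
$$

\emph{The non-random terms.} Recall that $0<k(x,y)\le(x-y)^2/y$ for positive
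$x\ne y$. The integrand of $K_j$ vanishes before $\min(\tau_j,\sigma_j)$. After
$\max(\tau_j,\sigma_j)$ it lies in $[0,Cd_j^2]$, since $\lambda$ is Lipschitz.
The interval between these two times contributes
$$
\int_0^{|d_j|}k\bigl(\lambda_0+\lambda(s),\lambda_0\bigr)\,\dd s
\qquad\text{or}\qquad
\int_0^{|d_j|}k\bigl(\lambda_0,\lambda_0+\lambda(s)\bigr)\,\dd s,
$$
according as $d_j\ge0$ or $d_j<0$. These two integrands are positive and
Lipschitz on the compact interval $\TT$. At $s=0$ they equal
$\ell(\lambda_0+\lambda_1)-\lambda_1$ and $\lambda_1-\ell\lambda_0$
respectively. Since $|d_j|\le T$ and
$F(d)=\lambda_0d+\lambda_1d^++O(d^2)$, it follows that
\begin{equation}\label{K}
c|d_j|\le K_j\le C|d_j|,\qquad K_j=\ell F(d_j)-\lambda_1d_j+O(d_j^2).
\end{equation}

\emph{The random terms.} As $f$ is bounded, the definition of
$\xi_\varepsilon$ gives
$$
|M_j(t)|\le\xi_\varepsilon+C\varepsilon n|t-\tau_j|,\qquad 0\le t\le T.
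$$
The function $G_j$ is Lipschitz with constant
$(2\|g'\|_\infty+T\|g''\|_\infty)\sup_t|M_j(t)|$. Hence, by \eqref{geo},
\begin{equation}\label{r}
|M_j(\sigma_j)|\le\xi_\varepsilon+C\varepsilon\|u\|,\qquad
|r_n(u)|\le C\|u\|\Bigl(\frac{\xi_\varepsilon}{n}+\varepsilon\Bigr).
\end{equation}

We now combine \eqref{geo}--\eqref{r}, using
$\|u\|/n\le\operatorname{diam}\Theta$. For some positive constants $a,C_1,C_2$
and all $\varepsilon\in(0,1]$,
$$
3a\|u\|\le n\sum_{j}K_j\le C_1\|u\|,\qquad
\Bigl|\ln Z_n(u)+n\sum_{j}K_j\Bigr|
\le C_2\bigl(\xi_\varepsilon+\varepsilon\|u\|\bigr).
$$
Take $\varepsilon=\min(1,a/C_2)$, $b=C_1+a$ and $\eta=C_2\xi_\varepsilon$. The
tail of $\eta$ is exponential by Lemma \ref{L1}. \hfill$\square$

\medskip
The same identity gives the limit.

\begin{lemma}\label{L3}
With probability one, $Z_n(u)\to Z(u)$ for almost every $u\in\R^2$.
\end{lemma}
{\bf Proof.} Insert $M_j(\sigma_j)=N_j(nF(d_j))-nF(d_j)$ and the expansion
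\eqref{K} in \eqref{main}. The terms $\ell nF(d_j)$ cancel, and we are left
with
$$
\ln Z_n(u)=\sum_{j=1}^3\Bigl[\lambda_1nd_j-\ell N_j\bigl(nF(d_j)\bigr)\Bigr]
+O\Bigl(\frac{\|u\|^2}{n}\Bigr)+r_n(u).
$$
Fix $u$. Since $\varepsilon$ is arbitrary in \eqref{r}, we have $r_n(u)\to0$.
By ${\cal I}_1$, the function $\tau_j(\cdot)$ is continuously differentiable
near $\vartheta_0$, and its gradient at $\vartheta_0$ is $-m_j/\nu$. Thus
$nd_j\to s_j$ and $nF(d_j)\to\lambda_0s_j+\lambda_1s_j^+$. Consequently
$Z_n(u)\to Z(u)$, unless $\lambda_0s_j+\lambda_1s_j^+$ is a jump point of $N_j$
for some $j$. The exceptional $u$ form a countable union of straight lines.
\hfill$\square$

\bigskip\noindent
{\bf Proof of Theorem \ref{T2}.} Put
$p_n(u)=p(\vartheta_n+u/n)/p(\vartheta_0)$. A change of variables gives
$$
\zeta_n:=n(\tilde\vartheta_n-\vartheta_n)
=\frac{\int_{\UU_n}u\,Z_n(u)p_n(u)\,\dd u}{\int_{\UU_n}Z_n(u)p_n(u)\,\dd u}.
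$$
If measurable functions $h_n$ converge almost everywhere to $h$ and satisfy
$|h_n(u)|\le Ae^{-a\|u\|}$ on $\UU_n$, then
\begin{equation}\label{dom}
\int_{\UU_n}h_n(u)p_n(u)\,\dd u\longrightarrow\int_{\R^2}h(u)\,\dd u .
\end{equation}
Indeed, fix a small $\delta>0$. For large $n$ the disc $\|u\|\le n\delta$ lies
in $\UU_n$. On this disc $p_n$ is bounded uniformly in $n$ and tends to $1$
pointwise, so dominated convergence applies. The rest of $\UU_n$ contributes at
most $Ae^{-an\delta}n^2/p(\vartheta_0)$, which tends to zero.

By Lemmas \ref{L2} and \ref{L3}, for almost every trajectory we may apply
\eqref{dom} to $Z_n(u)$ and to both coordinates of $uZ_n(u)$. So the integrals
in \eqref{Z} converge and, as $Z>0$,
$$
\zeta_n\longrightarrow\tilde\zeta(\vartheta_0)\qquad\text{almost surely.}
$$
This proves (b).

By Jensen's inequality and Lemma \ref{L2},
$$
e^{a\|\zeta_n\|}\le
\frac{\int_{\UU_n}e^{a\|u\|}Z_n(u)p_n(u)\,\dd u}{\int_{\UU_n}Z_n(u)p_n(u)\,\dd u}
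\le e^{2\eta}\,
\frac{\int_{\UU_n}e^{-a\|u\|}p_n(u)\,\dd u}{\int_{\UU_n}e^{-b\|u\|}p_n(u)\,\dd u}.
$$
The last ratio is non-random and tends to $b^2/a^2$ by \eqref{dom}. Hence
$\sup_n\|\zeta_n\|\le2\eta/a+{\rm const}$, and this bound has moments of all
orders. Fix $q>0$ and write
$$
R_n(\vartheta)=n^q\Ex_\vartheta\|\tilde\vartheta_n-\vartheta\|^q,\qquad
R(\vartheta)=\Ex\|\tilde\zeta(\vartheta)\|^q .
$$
Dominated convergence now yields
\begin{equation}\label{cc}
R_n(\vartheta_n)\longrightarrow R(\vartheta_0)<\infty
\qquad\text{whenever }\vartheta_n\to\vartheta_0\text{ in }\Theta .
\end{equation}

It is a standard fact that \eqref{cc} implies (c), and we recall why. Property
\eqref{cc} also holds along subsequences, since the missing terms can be set
equal to $\vartheta_0$. Given $\theta_i\to\vartheta_0$, use the pointwise
convergence to choose $n_1<n_2<\cdots$ with
$|R_{n_i}(\theta_i)-R(\theta_i)|<1/i$. Then $R(\theta_i)\to R(\vartheta_0)$, so
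$R$ is continuous. If the convergence were not uniform on a compact $\KK$, then
$|R_{n_i}(\theta_i)-R(\theta_i)|$ would stay away from zero for some
$n_1<n_2<\cdots$ and some convergent sequence $\theta_i\in\KK$. This is
impossible, as both terms have the same limit.

Finally, take $q=2$. The supremum in (a) is at most
$(n\gamma)^{-2}\sup_\KK R_n$, which tends to zero by (c). Also by (c), for
small $\delta$,
$$
\lim_{n\to\infty}\ \sup_{\|\vartheta-\vartheta_0\|<\delta}R_n(\vartheta)
=\sup_{\|\vartheta-\vartheta_0\|<\delta}R(\vartheta),
$$
and the right-hand side tends to $R(\vartheta_0)$ as $\delta\to0$. This is (d).
\hfill$\square$

\section{Discussions}

The main difficulty in the general theory of Bayesian estimators is to show
that the denominator $\int Z_np_n\,\dd u$ is rarely small and that the tails of
the numerator are rarely large. Here both facts are read off from Lemma
\ref{L2}. The coupling also removes the need for characteristic functions and
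for the eight sign patterns of $\langle m_j,u\rangle$ distinguished in
\cite{FKT}. The inequality \eqref{geo}, which comes from the usual
linearization in trilateration, treats near and distant values of the parameter
together.

Lemma \ref{L2} does not use the convergence of $\vartheta_n$, and $a,b,\eta$ do
not depend on the true value. This gives some information on the MLE, whose
study is left open in \cite{FKT}. Since $Z_n(0)=1$, any point
$\hat\vartheta_n$ with $L(\hat\vartheta_n,X^n)\ge\frac12\sup_\Theta L$
satisfies
$$
n\|\hat\vartheta_n-\vartheta_n\|\le\frac{\eta+\ln2}{2a}.
$$
The same holds for limits of such points, and hence for the MLE. Its normalized
error therefore has an exponential tail, uniformly in $n$ and on the whole of
$\Theta$. We make no claim about its limit distribution, for which convergence
almost everywhere in $u$ is not enough.

The proof applies to any finite number of sensors, three of which are not
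collinear; only the constants change. It does rely on the signal being smooth
after a jump of positive size, so it does not cover smooth or cusp-type fronts.

\begin{thebibliography}{99}

\bibitem{AD21} Amiri, A. and Dachian, S. (2020) On smooth change-point
location estimation for Poisson processes. arXiv:2009.13968.

\bibitem{AD26} Amiri, A. and Dachian, S. (2026) Extension of likelihood ratio
analysis method to Skorokhod $M_1$ topology (with application to Poissonian
smooth change-point model). arXiv:2609.15585.

\bibitem{CDFK} Chernoyarov, O.V., Dachian, S., Farinetto, C. and Kutoyants,
Yu.A. (2022) Localization of two radioactive sources on the plane.
arXiv:2211.08766.

\bibitem{D10} Dachian, S. (2010) On limiting likelihood ratio processes of some
change-point type statistical models. {\it J. Statist. Plann. Inference}, 140,
2682--2692. arXiv:0907.0440.

\bibitem{DY} Dachian, S. and Yang, L. (2014) On a Poissonian change-point model
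with variable jump size. arXiv:1403.7866.

\bibitem{FKT} Farinetto, C., Kutoyants, Yu.A. and Top, A. (2018) Poisson source
localization on the plane. Change-point case. arXiv:1806.06381.

\bibitem{Gerber} Gerber, H.U. (1973) Martingales in risk theory. {\it Mitt.
Verein. Schweiz. Versicherungsmath.}, 73, 205--216.

\bibitem{IH81} Ibragimov, I.A. and Khasminskii, R.Z. (1981) {\it Statistical
Estimation. Asymptotic Theory.} Springer, New York.

\bibitem{Kurtz} Kurtz, T.G. (1978) Strong approximation theorems for density
dependent Markov chains. {\it Stochastic Process. Appl.}, 6, 223--240.

\bibitem{Kut98} Kutoyants, Yu.A. (1998) {\it Statistical Inference for Spatial
Poisson Processes.} Springer, New York.

\end{thebibliography}

\end{document}
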